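# Proper Bayes Estimators with Exact Oracle Inequalities for Gaussian Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

In Gaussian regression with fixed design and known variance, exponential weights can match the risk of the best of many estimators up to a logarithmic term. The known bounds use weights flatter than posterior model probabilities. We show that an ordinary posterior mean, under an explicit proper prior, satisfies a bound of the same kind.

Take any countable family of affine estimators of a $d$-variate normal mean with identity covariance. Let their risks be $r_m$, and give them weights $\pi_m$ of sum less than one. We construct a countable mixture of Gaussian priors whose posterior mean has risk at most $\inf_m[r_m+8\log(1/\pi_m)]$ at every parameter. No symmetry, commutation or norm condition is needed. For $d\ge5$ the posterior mean can also be made minimax, at an additive cost of 40. For $d\ge5$ we likewise obtain a proper Bayes minimax estimator that matches the best of a family of two-set James–Stein estimators, with remainder $9\log(1/\pi_m)+92$.

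We also show that the Leung–Barron mixture with tempering parameter $1/4$ is itself generalized Bayes, and that two customary forms of Bayesian model averaging fail to satisfy an exact oracle inequality.

# Chapter 1. Overview

There are two standard reasons to average over regression models. The first is decision-theoretic: admissible estimators are Bayes or limits of Bayes estimators, and these average. The second is that suitable averages satisfy an *exact oracle inequality*. Their risk is at most that of the best candidate, with leading constant one, plus a term logarithmic in the number of candidates.

Leung (2004) starts from the first reason and proves the second, but for different procedures. His least-squares mixture has a Bayes interpretation at one value of a tempering parameter and a risk bound at another. For shrinkage estimators he considers a Bayes mixture, finds its risk very hard to analyse, and uses non-Bayesian weights instead.

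We ask whether one explicit estimator can be proper Bayes and minimax and also satisfy an exact oracle inequality. In five or more dimensions the answer is yes, for every countable family of affine candidates and for Leung's shrinkage candidates.

## 1.1 Problem Statement

We observe $X\sim N_d(\theta,I)$, the canonical form of fixed-design regression with known variance. For variance $\sigma^2$, the remainders below are multiplied by $\sigma^2$. The risk of an estimator is $r(\theta,\hat\theta)=\mathbb E_\theta|\hat\theta-\theta|^2$. The estimator is minimax if its risk never exceeds $d$.

Candidates $\hat\theta^m$ are indexed by a countable set $\mathcal M$. They have risks $r_m(\theta)$, unbiased risk estimates $\hat r_m(X)$, and weights $\pi_m>0$. The usual mixture gives candidate $m$ the weight

$$\hat\rho_m\propto\pi_m\exp(-\beta\hat r_m).\tag{1.1}$$

Our main results are the following. In each, $\hat\theta$ is the posterior mean under an explicit countable mixture of Gaussian priors, and is admissible.

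**Affine candidates** (Theorem 2.16). If every $\hat\theta^m$ is affine and $\sum_m\pi_m<1$, then for all $\theta$,

$$r(\theta,\hat\theta)\le\inf_m\Big[r_m(\theta)+8\log\frac1{\pi_m}\Big].\tag{1.2}$$

For $M$ candidates the remainder can therefore be taken to be $8\log(M+1)$.

**Minimaxity** (Theorem 3.4). If every $\hat\theta^m$ is affine, $\sum_m\pi_m\le1$ and $d\ge5$, then for all $\theta$,

$$r(\theta,\hat\theta)<d\quad\text{and}\quad r(\theta,\hat\theta)\le\inf_m\Big[r_m(\theta)+8\log\frac1{\pi_m}\Big]+40.\tag{1.3}$$

**Two-set shrinkage candidates** (Theorem 3.5). Let candidate $m$ shrink separately on a subspace and on its orthogonal complement, using positive-part James–Stein factors or the ideal linear factors. If $\sum_m\pi_m\le1$ and $d\ge5$, then for all $\theta$,

$$r(\theta,\hat\theta)<d\quad\text{and}\quad r(\theta,\hat\theta)\le\inf_m\Big[r_m(\theta)+9\log\frac1{\pi_m}\Big]+92.\tag{1.4}$$

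The order $\log M$ cannot be improved in general (Tsybakov, 2003). The condition $d\ge5$ is necessary, because no proper Bayes minimax estimator exists for $d\le4$ (Brown, 1971).

## 1.2 Background

### 1.2.1 Least-Squares and Affine Estimators

For least-squares candidates, Leung (2004) and Leung and Barron (2006) obtain the remainder $4\log(1/\pi_m)$ from (1.1) with $\beta=1/4$. Their Bayes interpretation, through the improper priors of Hartigan (2002), requires $\beta=1/2$. Dalalyan and Tsybakov (2008) treat fixed candidates with the same tempering.

Dalalyan and Salmon (2012) obtain the coefficient 8 for affine estimators under a commutation condition. Dai et al. (2014) and Bellec (2018) use $Q$-aggregation, a penalized quadratic programme. Bellec's theorem covers general affine families and also holds with high probability. Its remainder in expectation is $60\log M$ times a factor depending on the operator norms. Peng (2026) treats the convex-combination target.

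None of these bounds for affine families is stated for a posterior mean. A complete class theorem supplies some admissible estimator at least as good as a given aggregate, but it does not identify the estimator or make its prior proper.

### 1.2.2 Shrinkage and Bayes Estimators

Stein (1981) expressed the risk of a Bayes estimator through the Laplacian of the square root of the marginal density. Strawderman (1971) found proper Bayes minimax estimators for $d\ge5$, and Fourdrinier, Strawderman and Wells (1998) constructed others from Stein's formula. George (1986) obtained minimax multiple shrinkage estimators by mixing superharmonic marginals. We also recall work of Bhagwat, Strawderman and George on proper Bayes versions of George's estimators. This literature is concerned with minimaxity rather than with bounds such as (1.2).

Marginal likelihood and risk can rank smoothers differently (Wahba, 1985). Common responses to such failures are to temper the likelihood (Grünwald and van Ommen, 2017) or to replace posterior weights by stacking (Yao et al., 2018). In our setting, it is enough to change the prior.

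## 1.3 Outline

Chapter 2 constructs the prior and proves (1.2). We mix *square roots* of Gaussian marginals, so that Stein's formula becomes linear. We then index the mixture by finite sequences of candidates, so that it contains a reweighted copy of itself for each candidate. Jensen's inequality gives the risk bound, and a determinant inequality shows that the prior is proper.

Chapter 3 proves (1.3) and (1.4). Chapter 4 examines when the weights (1.1) are Bayes, and shows how the customary Bayes averages fail.

We write $\phi$ for the standard normal density, $\Delta$ for the Laplacian, and $\preceq$ for the semidefinite order on symmetric matrices. Gaussian priors may have singular covariance.

# Chapter 2. A Prior for Mixing Affine Estimators

## 2.1 Square-Root Mixtures

### 2.1.1 Standard Form

An affine estimator is in *standard form* if

$$\hat\theta^m(x)=x-C_m(x-\xi_m),\qquad 0\preceq C_m\preceq I.\tag{2.1}$$

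Least-squares estimators, ridge estimators and constant vectors are of this form. The unbiased risk estimate is

$$\hat r_m(x)=d+|C_m(x-\xi_m)|^2-2\operatorname{tr}C_m.\tag{2.2}$$

The following reduction is essentially due to Cohen (1966).

**[2.3] LEMMA.** *For every affine estimator there is one in standard form whose risk is nowhere larger.*

*Proof.* Write the estimator as $x-Dx+h$. Its risk is $|D\theta-h|^2+\|I-D\|_F^2$. Put $S=(D^{\mathsf T}D)^{1/2}$ and let $\xi$ minimize $|D\xi-h|$. Then $|D\theta-h|^2\ge|S(\theta-\xi)|^2$. Also $\|I-D\|_F^2\ge\|I-S\|_F^2$, because $\operatorname{tr}D\le\operatorname{tr}S$. Obtain $C$ from $S$ by lowering every eigenvalue above one to one. This increases neither term. □

### 2.1.2 Risk Estimate

Let $w$ range over a countable set. Given $0\prec B_w\preceq I$, $a_w\in\mathbb R^d$ and $\kappa_w\in\mathbb R$, put

$$Q_w(x)=(x-a_w)^{\mathsf T}B_w(x-a_w)-\log\det B_w+\kappa_w,\qquad\psi_w=e^{-Q_w/4}.\tag{2.4}$$

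To each $w$ we attach an affine estimator and its risk estimate:

$$\delta_w=x-B_w(x-a_w),\qquad \hat s_w=d+\tfrac14|\nabla Q_w|^2-\Delta Q_w=d+|B_w(x-a_w)|^2-2\operatorname{tr}B_w.$$

Let $\Pi_w>0$ be weights satisfying

$$Z:=\sum_w\Pi_we^{-\kappa_w/4}<\infty.\tag{2.5}$$

Set $\psi=\sum_w\Pi_w\psi_w$ and $\hat\rho_w=\Pi_w\psi_w/\psi$.

**[2.6] PROPOSITION.** *Under (2.5), the estimator $\hat\theta=\sum_w\hat\rho_w\delta_w$ is the posterior mean for the probability measure*

$$\mu=\sum_{v,w}\frac{\Pi_v\Pi_w\int\psi_v\psi_w}{\int\psi^2}\;N\big(a_{v,w},\,B_{v,w}^{-1}-I\big),\tag{2.7}$$

*where $B_{v,w}=(B_v+B_w)/2$ and $a_{v,w}=(B_v+B_w)^{-1}(B_va_v+B_wa_w)$. It is admissible, and $\hat r=\sum_w\hat\rho_w\hat s_w$ is an unbiased estimate of its risk.*

*Proof.* The $L^2$ norm of $\psi_w$ is $e^{-\kappa_w/4}$ times a constant depending only on $d$. Hence $\psi\in L^2$, and $\mu$ is a probability measure.

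The product $\psi_v\psi_w$ is proportional to the density of $N(a_{v,w},B_{v,w}^{-1})$. Since $B_{v,w}\preceq I$, this is the marginal law of $X$ under the corresponding component of $\mu$. So the marginal density under $\mu$ is $p=\psi^2/\int\psi^2$.

Let $z=(x-a_w)^{\mathsf T}B_w(x-a_w)$. Then $\psi_w\le e^{-\kappa_w/4}e^{-z/4}$ and $|B_w(x-a_w)|^2\le z$. Thus $\psi_w$ and its first two derivatives are uniformly bounded by $e^{-\kappa_w/4}$ times a constant depending only on $d$. We may therefore differentiate $\psi$ twice term by term. The posterior mean is

$$x+\nabla\log p=x+2\nabla\log\psi=\sum_w\hat\rho_w\delta_w.$$

Its Bayes risk is at most $d$, the risk of $X$. It is the almost everywhere unique Bayes rule, and so is admissible.

By Jensen's inequality,

$$\mathbb E\big[|\Theta-x|^2\mid X=x\big]\le2\log\frac{\phi(0)}{p(x)}=O(1+|x|^2).$$

This quantity bounds both $|\hat\theta-x|^2$ and the Jacobian of $\hat\theta$, which is the posterior covariance. Stein's (1981) identity therefore applies to $g=\hat\theta-x=2\nabla\log\psi$. It gives the unbiased risk estimate

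$$d+2\nabla\!\cdot g+|g|^2=d+4\frac{\Delta\psi}{\psi}=\sum_w\hat\rho_w\Big(d+4\frac{\Delta\psi_w}{\psi_w}\Big)=\sum_w\hat\rho_w\hat s_w.\qquad\square$$

## 2.2 Mixing over Words

Fix $\lambda\ge8$ and put $t=4/\lambda\le1/2$. Let the candidates be in standard form. For now, their weights $\pi_m$ are arbitrary positive numbers.

### 2.2.1 The Construction

**[2.8] DEFINITION (Word mixture).** A *word* is a finite sequence of elements of $\mathcal M$, called letters. We write $\varnothing$ for the empty word and $wm$ for $w$ followed by $m$. Starting from $Q_\varnothing=|x|^2$ and $\Pi_\varnothing=1$, define

$$Q_{wm}=Q_w+t(\hat r_m-\hat s_w),\qquad\Pi_{wm}=\Pi_w\pi_m,\tag{2.9}$$

where $\hat s_w=d+\frac14|\nabla Q_w|^2-\Delta Q_w$.

Appending $m$ thus raises $\psi_w$ wherever candidate $m$ has a smaller risk estimate than $\delta_w$. We must show that each $Q_w$ has the form (2.4), and that (2.5) holds.

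### 2.2.2 A Determinant Inequality

For $b\in(0,1]$ and $c\in[0,1]$, define

$$T(b,c)=b+t(c^2-b^2),\qquad k(b,c)=\log\frac{T(b,c)}b-2t(c-b).\tag{2.10}$$

Since $0\le t(b+c)\le1$, the number $T(b,c)$ lies between $b$ and $c$. It is also at least $b/2$.

**[2.11] LEMMA.** $k(b,c)\ge t(1-2t)(\sqrt b-\sqrt c)^2\ge0$.

*Proof.* We have $k(b,b)=0$. Differentiating in the second argument gives

$$k(b,c)=\int_b^c\frac{2t(s-b)\,[1-t(b+s)]}{T(b,s)}\,ds.\tag{2.12}$$

Here $1-t(b+s)\ge1-2t$ and $T(b,s)\le\max(b,c)$. Hence $k(b,c)\ge t(1-2t)(c-b)^2/\max(b,c)$, which implies the claim. □

We use the following published inequality.

**[2.13] LEMMA** (Fiedler, 1971). *If positive semidefinite matrices $U$ and $V$ have eigenvalues $u_1\ge\dots\ge u_d$ and $v_1\ge\dots\ge v_d$, then $\det(U+V)\ge\prod_i(u_i+v_i)$.*

For $0\prec B\preceq I$ and $0\preceq C\preceq I$, with eigenvalues $b_i$ and $c_i$ in decreasing order, write

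$$K(B,C)=\sum_{i=1}^dk(b_i,c_i)\ge0.$$

**[2.14] LEMMA.** *Every $Q_w$ has the form (2.4). We have $B_\varnothing=I$, $\kappa_\varnothing=0$, and*

$$B_{wm}=B_w-tB_w^2+tC_m^2,\qquad\kappa_{wm}\ge\kappa_w+K(B_w,C_m).$$

*Proof.* We use induction on the length of the word. Write $B,a,C,\xi$ for $B_w,a_w,C_m,\xi_m$. By (2.9),

$$Q_{wm}=(x-a)^{\mathsf T}(B-tB^2)(x-a)+t|C(x-\xi)|^2-2t\operatorname{tr}(C-B)-\log\det B+\kappa_w.$$

The function $b-tb^2$ is increasing on $[0,1]$, so $0\prec B-tB^2\preceq(1-t)I$. Hence $B'=B-tB^2+tC^2$ satisfies $0\prec B'\preceq I$.

The first two terms of $Q_{wm}$ are nonnegative. Their sum is therefore $(x-a')^{\mathsf T}B'(x-a')$ plus a nonnegative constant, where $a'=B'^{-1}[(B-tB^2)a+tC^2\xi]$. Consequently

$$\kappa_{wm}\ge\kappa_w+\log\det B'-\log\det B-2t\operatorname{tr}(C-B).$$

Lemma 2.13, applied to $B-tB^2$ and $tC^2$, gives $\det B'\ge\prod_iT(b_i,c_i)$. Substituting this completes the proof. □

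### 2.2.3 Risk Bound

**[2.15] PROPOSITION.** *If the word mixture satisfies (2.5), then for every $x$,*

$$\hat r<-\lambda\log\sum_m\pi_me^{-\hat r_m/\lambda}\le\inf_m\Big[\hat r_m+\lambda\log\frac1{\pi_m}\Big].$$

*Proof.* By (2.9), $\psi_{wm}=\psi_w\exp\{(\hat s_w-\hat r_m)/\lambda\}$. Every nonempty word is uniquely of the form $wm$, so

$$1>1-\hat\rho_\varnothing=\sum_m\pi_m\sum_w\hat\rho_w\,e^{(\hat s_w-\hat r_m)/\lambda}\ge\sum_m\pi_m\,e^{(\hat r-\hat r_m)/\lambda}.$$

The last step is Jensen's inequality, with $\hat r=\sum_w\hat\rho_w\hat s_w$. Now take logarithms. □

**[2.16] THEOREM (Proper Bayes Risk Bound).** *Let $\{\hat\theta^m\}$ be any countable family of affine estimators, and let $\sum_m\pi_m<1$. Replace the candidates by their standard forms, and construct the word mixture with $\lambda=8$. Then the prior (2.7) is proper, and its posterior mean is admissible and satisfies (1.2) for all $\theta\in\mathbb R^d$.*

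*Proof.* By Lemma 2.14, $\kappa_w\ge0$ for every word. Hence $Z\le\sum_{n\ge0}(\sum_m\pi_m)^n<\infty$, and Proposition 2.6 applies. Take expectations in Proposition 2.15 and use Lemma 2.3. □

*Remark.* For candidates in standard form we have proved the stronger bound

$$r(\theta,\hat\theta)\le\mathbb E_\theta\inf_m\big[\hat r_m+8\log(1/\pi_m)\big].$$

**[2.17] EXAMPLE (Gaussian process regression).** Let $G_1,\dots,G_M$ be arbitrary positive semidefinite kernel matrices. Consider the estimators $A_{j,\tau}X$, where $A_{j,\tau}=G_j(G_j+\tau I)^{-1}$ for $\tau\in[0,\infty]$, with the endpoints defined by limits.

For each $j$, keep the estimators whose variance $\operatorname{tr}A_{j,\tau}^2$ is an integer. There are at most $d+1$ of them. Lowering $\tau$ to the next retained value adds less than one to the variance and does not increase the bias. Theorem 2.16 thus gives one mixture of Gaussian priors for which, at every $\theta$,

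$$r(\theta,\hat\theta)\le\inf_{j,\tau}r(\theta,A_{j,\tau}X)+8\log\big(M(d+1)+1\big)+1.$$

# Chapter 3. Minimaxity and Shrinkage

## 3.1 Affine Models

The estimator $X$ is the candidate with $C=0$, and its risk estimate is $d$. We add it to the alphabet as a letter $0$ with weight **one**. Proposition 2.15 will then give $\hat r<d$.

The weights now sum to more than one, so the convergence of (2.5) must come from the growth of $\kappa_w$. Write $0^n$ for a run of $n$ zeros.

**[3.1] LEMMA.** *If $\operatorname{tr}C_m\ge10/t$, then for every word $w$ and every $n\ge0$,*

$$\kappa_{wm0^n}-\kappa_w\ge\tfrac12K(B_w,C_m)+8\log(1+nt/3).$$

*Proof.* *The run of zeros.* Appending a zero changes each eigenvalue $b$ to $b(1-tb)$. This raises its reciprocal by at least $t$. Since $-\log(1-z)\le2z\log2$ on $[0,1/2]$,

$$k(b,0)=2tb+\log(1-tb)\ge\tfrac25\log\frac b{T(b,0)}.$$

Summing over the run and over the eigenvalues gives

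$$\kappa_{wm0^n}-\kappa_{wm}\ge\tfrac25\log\det(I+ntB_{wm}).$$

Let $b_i$ and $c_i$ be the ordered eigenvalues of $B_w$ and $C_m$, and put $b_i'=T(b_i,c_i)$. Apply Lemma 2.13 to $I+nt(B_w-tB_w^2)$ and $nt^2C_m^2$. With Lemma 2.14 and $4t/5\le2/5$, this gives

$$\kappa_{wm0^n}-\kappa_w\ge\sum_i\Big[k(b_i,c_i)+\tfrac{4t}5\log(1+ntb_i')\Big].$$

Since $\frac{4t}5\sum_ic_i\ge8$, it suffices to prove, with $b'=T(b,c)$, that

$$\tfrac12k(b,c)+\tfrac{4t}5\log(1+ntb')\ge\tfrac{4t}5\,c\log(1+nt/3).\tag{$*$}$$

*The scalar inequality.* We may assume $c>0$. Put $y=c/b'$. By concavity of the logarithm,

$$\log(1+ntb')\ge c\log(1+nt/y).$$

This proves $(*)$ when $y\le3$.

Suppose $y>3$. The right side of the last display is at least $c\log(1+nt/3)-c\log(y/3)$. So it is enough to show that $\frac12k(b,c)\ge tc\log(y/3)$.

In this case $b\le b'<c$. Put $u=c-b$, so that $u\ge c(1-1/y)$. In (2.12), use $T(b,s)\le b'$ and $1-t(b+s)\ge1-(b+s)/2$. Since $1-b\ge u/c$ and $u\le u/c$,

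$$k(b,c)\ge\frac t{b'}\Big[u^2(1-b)-\frac{u^3}3\Big]\ge\frac{2tu^3}{3cb'}\ge\frac{2tc}3\,\frac{(y-1)^3}{y^2}.$$

Finally, $(y-1)^3/y^2\ge y-3\ge3\log(y/3)$. □

The next statement allows the weights to sum to more than one, which we need in Section 3.2.

**[3.2] PROPOSITION.** *Let $d\ge5$ and $\lambda\ge8$. Suppose that the candidates are in standard form and that*

$$\sum_m\pi_m\,e^{-K(B,C_m)/8}\le1\qquad\text{whenever }0\prec B\preceq I.\tag{3.3}$$

*Construct the word mixture from the letter $0$, with weight one, and the letters $m$ with $\operatorname{tr}C_m\ge10/t$, with weights $\pi_m/\lambda$. Then (2.5) holds. Moreover, for all $x$ and all $m\in\mathcal M$,*

$$\hat r<d\qquad\text{and}\qquad\hat r\le\hat r_m+\lambda\max\{\log(\lambda/\pi_m),\,5\}.$$

*Proof.* Let $Z_j$ be the part of the sum (2.5) over words with exactly $j$ nonzero letters.

We first bound $Z_0$. Here $B_{0^n}=b_nI$, where

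$$\frac1{b_{n+1}}-\frac1{b_n}=\frac t{1-tb_n}\to t.$$

Thus $k(b_n,0)\sim tb_n\sim1/n$, and $\kappa_{0^n}\ge(d-o(1))\log n$. Since $d/4>1$, it follows that $Z_0<\infty$.

A word with $j+1$ nonzero letters is uniquely $wm0^n$, where $w$ has $j$ of them. Lemma 3.1 and (3.3) give

$$Z_{j+1}\le\frac{Z_j}\lambda\sum_{n\ge0}\Big(1+\frac{nt}3\Big)^{-2}\le\frac{1+3/t}\lambda\,Z_j\le\frac78Z_j.$$

Hence $Z\le8Z_0<\infty$.

Proposition 2.15 now gives $\hat r<d$. It also gives $\hat r\le\hat r_m+\lambda\log(\lambda/\pi_m)$ for every retained $m$. For an omitted $m$, (2.2) gives $\hat r_m>d-20/t=d-5\lambda$, so $\hat r<\hat r_m+5\lambda$. □

**[3.4] THEOREM (Proper Bayes Minimax Risk Bound).** *Let $d\ge5$, let $\{\hat\theta^m\}$ be any countable family of affine estimators, and let $\sum_m\pi_m\le1$. Apply Proposition 3.2 to their standard forms, with $\lambda=8$. The resulting prior (2.7) is proper, and its posterior mean is admissible and satisfies (1.3) for all $\theta$.*

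*Proof.* Condition (3.3) holds because $K\ge0$. Since $\log8<5$, the remainder in Proposition 3.2 is at most $8\log(1/\pi_m)+40$. Take expectations, using Proposition 2.6 and Lemma 2.3. □

## 3.2 Two-Set Shrinkage Models

Let model $m$ split $\mathbb R^d$ into two orthogonal subspaces, with projections $P_{m1},P_{m2}$ and positive dimensions $d_{m1},d_{m2}$. Leung (2004) treats the case of a set of coordinates and its complement, and compares two risk targets.

The first is the risk $r_m^{+S}$ of applying the positive-part James–Stein estimator on each subspace. It is defined when both dimensions are at least three. The second is the ideal linear risk

$$r_m^{\mathrm{il}}(\theta)=\sum_{l=1}^2\frac{d_{ml}\,|P_{ml}\theta|^2}{d_{ml}+|P_{ml}\theta|^2},$$

which uses shrinkage factors chosen with knowledge of $\theta$.

We place the two factors on a grid. Dividing $\pi_m$ equally among the grid points would cost a term of order $\log d$. Condition (3.3) avoids that cost, because it effectively counts only the grid points near a given $B$.

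**[3.5] THEOREM (Two-Set Shrinkage Risk Bound).** *Let $d\ge5$, let $\mathcal M$ be a countable family of such splittings, and let $\sum_m\pi_m\le1$. There is a proper prior of the form (2.7) whose posterior mean is admissible and satisfies (1.4) for all $\theta$. The bound holds with $r_m=r_m^{\mathrm{il}}$, and also with $r_m=r_m^{+S}$ wherever the latter is defined.*

*Proof.* Take $\lambda=9$, so that $t(1-2t)/8=1/162$. For a dimension $n$, let

$$\Gamma_n=\{j^2/n:\ j=0,1,\dots,\lfloor\sqrt n\rfloor\}\cup\{1\}.$$

We use the linear candidates $C=c_1P_{m1}+c_2P_{m2}$ with $c_l\in\Gamma_{d_{ml}}$. Each receives the weight $\pi_m/1250$.

*Condition (3.3).* Fix $m$ and $B$, and consider the grid points with $c_1\ge c_2$. In $K(B,C)$, the value $c_1$ is paired with the $d_{m1}$ largest eigenvalues of $B$, and $c_2$ with the rest. Let $z_l$ be the average of the square roots of the eigenvalues paired with $c_l$. By Lemma 2.11 and convexity,

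$$\frac18K(B,C)\ge\frac1{162}\sum_{l=1}^2d_{ml}\big(\sqrt{c_l}-z_l\big)^2.$$

For any $z$,

$$\sum_{c\in\Gamma_n}e^{-n(\sqrt c-z)^2/162}\le2+\int_{\mathbb R}e^{-s^2/162}\,ds<25.$$

The grid points with $c_1<c_2$ are handled in the same way. So $\sum e^{-K(B,C)/8}\le2\cdot25^2=1250$ for each $m$, and (3.3) holds.

*The grid.* Consider a subspace of dimension $n$, on which the projection of $x$ has squared length $y$. The factor $c$ contributes

$$f(c)=n+c^2y-2cn$$

to the risk estimate. The minimum over $[0,1]$ is at $c_*=\min(1,n/y)$. If $c_*=1$, it lies on the grid. Otherwise choose a grid point with $0\le\sqrt{c_*}-\sqrt c\le n^{-1/2}$. Then

$$f(c)-f(c_*)=y(c-c_*)^2\le4yc_*/n=4.$$

Let $\hat r_m^{\,*}$ be the sum of the two minima $f(c_*)$ for model $m$. Proposition 3.2 gives $\hat r<d$ and

$$\hat r\le\hat r_m^{\,*}+8+9\log\frac{11250}{\pi_m}\le\hat r_m^{\,*}+9\log\frac1{\pi_m}+92.$$

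*The targets.* The expectation of a minimum is at most the minimum of the expectations, so $\mathbb E_\theta\hat r_m^{\,*}\le r_m^{\mathrm{il}}$.

For $n\ge3$, the positive-part James–Stein estimator has unbiased risk estimate $y-n$ if $y\le n-2$, and $n-(n-2)^2/y$ otherwise (Leung, 2004, Lemma 2.30). In both cases this is at least $f(\min\{1,(n-2)/y\})$, and hence at least $f(c_*)$. Therefore $\mathbb E_\theta\hat r_m^{\,*}\le r_m^{+S}$. Proposition 2.6 completes the proof. □

# Chapter 4. Discussion

## 4.1 When Are Exponential Weights Bayes?

Leung (2004, Section 4.1) asks whether his mixtures come from priors, and supplies a prior for least squares at $\beta=1/2$. The idea behind Proposition 2.6 gives a fuller answer.

Let $\nu$ be a finite nonzero measure on pairs $(C,\xi)$ with $0\preceq C\preceq I$. For $\beta>0$, put

$$F(x)=\int e^{-\beta(x-\xi)^{\mathsf T}C(x-\xi)}\,d\nu,\qquad\hat\theta_\beta=x+\frac1{2\beta}\nabla\log F.$$

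Two cases are of interest.

- Give mass $\pi_me^{-2\beta\operatorname{tr}P_m}$ to $(I-P_m,0)$, where the $P_m$ are orthogonal projections. Then $\hat\theta_\beta$ is the least-squares mixture (1.1).
- Take $C=I$. Then $\hat\theta_\beta$ is the mean of the posterior formed from the prior $\nu$ and the likelihood raised to the power $2\beta$.

**[4.1] PROPOSITION.**

*(a) If $1/(2\beta)$ is an integer, then $\hat\theta_\beta$ is generalized Bayes for the untempered likelihood. It is proper Bayes when $C=I$.*

*(b) If $1/(2\beta)$ is not an integer, the mixture (1.1) of two distinct least-squares estimators is not generalized Bayes, and is inadmissible.*

*Proof.* (a) Let $n=1/(2\beta)$, so that $\hat\theta_\beta=x+\nabla\log F^n$. We have

$$F^n(x)=\int\exp\Big\{-\frac1{2n}\sum_{i=1}^n(x-\xi_i)^{\mathsf T}C_i(x-\xi_i)\Big\}\,d\nu^{\otimes n}.$$

The integrand is a constant times $\exp\{-\frac12(x-a)^{\mathsf T}B(x-a)\}$ for some $a$, where $B=\frac1n\sum_iC_i\preceq I$. This is the convolution of $\phi$ with a product measure. That measure is Gaussian with variance $1/b-1$ along an eigenvector of $B$ with eigenvalue $b>0$, and Lebesgue along the kernel of $B$. Hence $F^n$ is the convolution of $\phi$ with a positive measure. When $C=I$, the function $F^n$ is integrable, so the measure is finite.

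(b) Suppose that the estimator has an everywhere finite marginal $p$. Then $p\propto F^{1/(2\beta)}$. Also $p$ extends to an entire function, because $e^{|x|^2/2}p(x)$ is an everywhere finite Laplace transform.

Choose $u$ with $\gamma=u^{\mathsf T}(P_2-P_1)u\ne0$, and restrict to the line $x=su$. It follows that $g=h^{1/(2\beta)}$ extends to an entire function, where $h(s)=1+ce^{\beta\gamma s^2}$ and $c>0$. The identity $2\beta g'h=gh'$ extends from the real line to the plane. The function $h$ has a simple complex zero, and there $g'/g$ has residue $1/(2\beta)$. Such a residue must be an integer, which is a contradiction.

Admissible estimators of a normal mean are generalized Bayes (Brown, 1971), so the mixture is inadmissible. □

In particular, the Leung–Barron estimator with $\beta=1/4$ is a generalized posterior mean. Its prior is a mixture over *pairs* of models.

## 4.2 The Customary Bayes Averages

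One might hope to avoid pairs and words by assigning a single prior to each candidate. The two natural ways of doing so both fail.

**[4.2] PROPOSITION.**

*(a) For every $L$ there are two Gaussian priors on $\mathbb R^2$, whose posterior means have risks $r_1$ and $r_2$, with the following property. Under any mixture of the two priors with positive weights, the posterior mean satisfies $\sup_\theta[r(\theta,\hat\theta)-L\min(r_1,r_2)]=\infty$.*

*(b) Fix $\beta>1/4$, for example the Bayes value $1/2$. Mix the least-squares estimators $0$ and $X$ by (1.1), with equal $\pi_m$. There is $c_\beta>0$ such that, for all large $d$, the risk exceeds $\min(|\theta|^2,d)+c_\beta\sqrt d$ at some $\theta$.*

*Proof.* (a) Let $0<\eta<1/3$, $C_1=\operatorname{diag}(1,\eta)$ and $C_2=3\eta I$. The prior $N(0,C_j^{-1}-I)$ has posterior mean $x-C_jx$. The posterior odds of the first prior are a constant times $\exp\{x^{\mathsf T}(C_2-C_1)x/2\}$.

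Take $\theta=s(\sqrt\eta,1)$ and let $s\to\infty$. Since $\theta^{\mathsf T}(C_2-C_1)\theta=s^2(\eta+3\eta^2)$, the posterior probability of the first prior tends to one. By dominated convergence,

$$r(\theta,\hat\theta)/s^2\to\eta(1+\eta),\qquad r_2(\theta)/s^2\to9\eta^2(1+\eta).$$

Now choose $\eta$ with $9\eta L<1$.

(b) Let $D=|X|^2-2d$, and let $\rho=(1+e^{-\beta D})^{-1}$ be the weight on $X$. By Leung (2004, Proposition 2.15), an unbiased risk estimate is

$$d+(1-\rho)D+(4\beta-1)\rho(1-\rho)|X|^2.$$

Put $\sigma=\sqrt{6d}$ and take $|\theta|^2=d+z\sigma$, with $z>0$ fixed. Then $D/\sigma$ converges in law to $N(z,1)$, with bounded second moments. Its density converges uniformly, since for $d\ge4$ its characteristic function is bounded in modulus by $(1+s^2/6)^{-1}$.

We have $\int\rho(1-\rho)\,dD=1/\beta$ and $(1-\rho)D\ge\min(D,0)$. Therefore

$$\liminf_{d\to\infty}\frac{r(\theta,\hat\theta)-d}\sigma\ge\frac{4\beta-1}{3\beta}\phi(z)-\int_z^\infty(s-z)\phi(s)\,ds\ge\phi(z)\Big[\frac{4\beta-1}{3\beta}-\frac1{1+z^2}\Big].$$

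This is positive for large $z$. □

## 4.3 Concluding Remarks

The word mixture is a discrete relative of the series that produces positive supersolutions in potential theory. The recursion for $B_w$ is an Euler step for the Riccati equation $\dot B=C^2-B^2$. That equation describes how Gaussian functions evolve under a Schrödinger operator with quadratic potential. The connection between such operators and normal mean estimation goes back to Brown (1971) and Stein (1981).

Our results assume Gaussian noise with known variance, and they bound the risk rather than the deviations of the loss. The prior depends on the candidate family. Its parameters come from an explicit recursion, but the posterior mean is an infinite series, and we give no bound on the cost of computing it. We do not claim that the constants 8, 9, 40 and 92 are optimal.

# Bibliography

- Bellec, P. C. (2018). Optimal bounds for aggregation of affine estimators. *Annals of Statistics*, 46:30–59.
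- Bhagwat, P., Strawderman, W. E., and George, E. I. Work on proper Bayes minimax multiple shrinkage estimation (cited from memory).
- Brown, L. D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. *Annals of Mathematical Statistics*, 42:855–903.
- Cohen, A. (1966). All admissible linear estimates of the mean vector. *Annals of Mathematical Statistics*, 37:458–463.
- Dai, D., Rigollet, P., Xia, L., and Zhang, T. (2014). Aggregation of affine estimators. *Electronic Journal of Statistics*, 8:302–327.
- Dalalyan, A. S. and Salmon, J. (2012). Sharp oracle inequalities for aggregation of affine estimators. *Annals of Statistics*, 40:2327–2355.
- Dalalyan, A. S. and Tsybakov, A. B. (2008). Aggregation by exponential weighting, sharp PAC-Bayesian bounds and sparsity. *Machine Learning*, 72:39–61.
- Fiedler, M. (1971). Bounds for the determinant of the sum of Hermitian matrices. *Proceedings of the American Mathematical Society*, 30:27–31.
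- Fourdrinier, D., Strawderman, W. E., and Wells, M. T. (1998). On the construction of Bayes minimax estimators. *Annals of Statistics*, 26:660–671.
- George, E. I. (1986). Minimax multiple shrinkage estimation. *Annals of Statistics*, 14:188–205.
- Grünwald, P. and van Ommen, T. (2017). Inconsistency of Bayesian inference for misspecified linear models, and a proposal for repairing it. *Bayesian Analysis*, 12:1069–1103.
- Hartigan, J. A. (2002). Bayesian regression using Akaike priors. Technical report, Yale University.
- Leung, G. (2004). *Improving Regression through Model Mixing*. PhD dissertation, Yale University.
- Leung, G. and Barron, A. R. (2006). Information theory and mixing least-squares regressions. *IEEE Transactions on Information Theory*, 52:3396–3410.
- Peng, J. (2026). Optimal rates for aggregation of affine estimators. arXiv:2609.07166.
- Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. *Annals of Statistics*, 9:1135–1151.
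- Strawderman, W. E. (1971). Proper Bayes minimax estimators of the multivariate normal mean. *Annals of Mathematical Statistics*, 42:385–388.
- Tsybakov, A. B. (2003). Optimal rates of aggregation. *Lecture Notes in Artificial Intelligence*, 2777:303–313.
- Wahba, G. (1985). A comparison of GCV and GML for choosing the smoothing parameter in the generalized spline smoothing problem. *Annals of Statistics*, 13:1378–1402.
- Yao, Y., Vehtari, A., Simpson, D., and Gelman, A. (2018). Using stacking to average Bayesian predictive distributions. *Bayesian Analysis*, 13:917–1007.
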